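# Trainable pockets trap noisy gradient descent for superpolynomial times in circuits with spreading entanglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit with a barren plateau can admit exponentially many initializations with large gradients, such as Gaussians centered on the angles $0$ and $\pi$. Each center encodes a bit string, and we ask whether training can override it. We study $L$ layers of $R_y$, $R_z$ and CZ gates on $n$ qubits, with uniformly initialized $R_z$ angles and a bounded-degree Ising cost. The optimizer is gradient descent with Gaussian noise, which may be superpolynomially weak. The CZ graph must obey a spreading condition that almost every graph satisfies, although the nearest-neighbor chain does not.

For almost every CZ graph, if $L$ and $n/L$ both grow faster than $\log^2 n$, we prove that all but an exponentially small fraction of the centers behave as follows with high probability. For superpolynomially many steps, an explicit classical recursion reproduces the entire trajectory, and no qubit acquires a non-negligible polarization against its initial bit. For Max-Cut, the expected cut then stays below $76\%$ of the edges, even on bipartite instances. If half of the qubits are absent from the cost and initialized uniformly, the confinement holds for every center, at every polynomial depth $L\geq n^2$, for exponentially many steps. In that setting, a second initialization with the same first moments on diagonal observables minimizes a sum of single-qubit terms from every center in $O(\log n)$ steps.

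## I. Introduction

Randomly initialized deep quantum circuits typically have barren plateaus, on which gradients are too small to be measured efficiently [2,3]. Restricting the circuit can restore the gradients, but often makes it classically simulable [4]. This has drawn attention to keeping the circuit expressive and choosing the starting point with care [5–7]. The hope is that an optimizer placed in a pocket with large gradients will go on to find a good solution.

Kulshrestha *et al.* [1] recently showed that such pockets can be exponentially numerous. For single-qubit rotations interleaved with diagonal entanglers, a narrow Gaussian may be centered at either $0$ or $\pi$ for each angle. They distinguish these choices through the first moment of the circuit, which factors into rotations and damping. They then ask whether the differences survive training, and give numerical evidence on Max-Cut that they do. On this basis they suggest that selecting a pocket becomes a hard problem of its own. Experiments on a different model have been read as evidence against that suggestion [8].

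Existing negative results do not decide the matter. Hardness theorems concern worst-case instances [9,10]. Results on the abundance of poor local minima [11,12] do not identify the minimum reached from a given pocket. The lower bounds of Refs. [13,14] apply to optimizers that see a concentrated loss from the outset. Likewise, the simulation guarantees of Refs. [15,16] cover randomly drawn parameters or small patches. What is needed is control of a long trajectory that starts with large gradients.

Here we obtain such control for the initialization used in the Max-Cut experiment of Ref. [1], with the entangling chain replaced by any sufficiently spreading graph. We find that, for superpolynomially many steps, *training changes the damping of each qubit but does not reverse its orientation*. A wrong bit can be erased, but it is not corrected. The lower bound uses no complexity assumption and applies even to trivially solvable costs. The trajectory is also classically simulable throughout.

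Three earlier ideas enter the proof. Second moments of circuits can be written as Markov chains on Pauli strings [13,17]. Noisy gradient descent can be compared with a simpler process in total variation [14,18]. Gradient descent is slow to change the sign of a long product of scalars, as Shamir showed for one-dimensional linear networks [19]. We show that the quantum circuit reduces to such products, that their signs persist under noise and arbitrary bounded feedback, and that the dynamics maintains the condition needed for the reduction.

Section II defines the model, Sec. III states the results, and Sec. IV discusses their scope. The proofs are in the appendices.

## II. Framework

### A. Parametrized quantum circuit

Let $\Gamma$ be a graph on $n$ qubits, and let $V$ be the product of CZ gates over its edges. We apply

$$
U(\theta,\phi)=U_L\cdots U_1,\qquad U_l=V\bigotimes_{j=1}^n R_z(\phi_{l,j})R_y(\theta_{l,j})
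\tag{1}
$$

to $|0\rangle^{\otimes n}$, where $R_y(a)=e^{-iaY/2}$ and $R_z(a)=e^{-iaZ/2}$. Brackets denote expectation values in the output state. The loss is

$$
\mathcal L(\theta,\phi)=\langle O\rangle,\qquad O=\sum_A J_AZ_A,\qquad Z_A=\prod_{j\in A}Z_j .
\tag{2}
$$

The sum runs over distinct sets of one or two qubits, with $0<|J_A|\leq1$. Each qubit belongs to at most $g$ of these sets, where $g\geq 1$ is a constant. Max-Cut on a graph of degree at most $g$ is an example. The problem graph need not be related to $\Gamma$.

### B. Initialization and training

A *center* is a matrix $c\in\{0,1\}^{L\times n}$. Following Ref. [1], we fix $\sigma>0$ and draw independently

$$
\theta_{l,j}=\pi c_{l,j}+x_{l,j},\qquad x_{l,j}\sim\mathcal N(0,\sigma^2/L),\qquad \phi_{l,j}\sim{\rm Unif}[0,2\pi).
\tag{3}
$$

At $x=0$ the circuit prepares a computational basis state. Its spins, and the damping factors at general $x$, are

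$$
z_j=(-1)^{\sum_l c_{l,j}},\qquad \kappa_j=\prod_{l=1}^L\cos x_{l,j}.
\tag{4}
$$

Write $z_A=\prod_{j\in A}z_j$. The center *violates* the term $A$ if $J_Az_A>0$.

All $2nL$ angles are trained by

$$
(\theta,\phi)_{t+1}=(\theta,\phi)_t-\eta\nabla\mathcal L(\theta_t,\phi_t)+\nu\xi_t,
\tag{5}
$$

where the $\xi_t$ are independent standard Gaussian vectors. The angles are unconstrained and there is no regularizer.

We compare Eq. (5) with the *classical recursion*, in which $\mathcal L$ is replaced by

$$
f(\theta)=\sum_AJ_A\prod_{j\in A}z_j\kappa_j .
\tag{6}
$$

One step of this recursion costs $O(nL)$ arithmetic operations.

### C. Spreading graphs

For a set $v$ of qubits, let $\Gamma v$ be the set of qubits with an odd number of neighbors in $v$.

**Definition 1 (Spreading graph).** *The graph $\Gamma$ is $(K,d)$-spreading if $|\Gamma v|\geq d$ whenever $1\leq|v|\leq K$.*

For example, a graph is $(K,d)$-spreading if its minimum degree is at least $2d$ and any two vertices have at most $d/K$ common neighbors. Indeed, any member of $v$ then has at least $d$ neighbors adjacent to no other member. A uniformly random graph is $(\Omega(n),n/8)$-spreading with probability $1-e^{-\Omega(n)}$ (see Appendix E).

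## III. Analytical results

### A. The landscape reduces to its first moment

The function $f$ is the first-moment formula of Ref. [1], with the damping factor of each gate replaced by the cosine of its displacement. Our first result gives a region in which $f$ also describes individual circuits. Let $\mathcal M_a$ be the set of $\theta$ such that

$$
\sum_{j\in\Gamma v}\min\{\sin^2\theta_{l,j},\ \sin^2\theta_{l-1,j}\}\geq aK
\tag{7}
$$

for all $2\leq l\leq L$ and all $1\leq|v|\leq K$.

**Theorem 1.** *Let $K,L\geq2$ be integers and let $\phi$ be uniform. For every $\theta$ we have $\mathbb E_\phi\langle Z_A\rangle=\prod_{j\in A}z_j\kappa_j$. Moreover,*

$$
{\rm Var}_\phi\langle Z_A\rangle\leq 2Le^{-K/4}\qquad\text{for }\theta\in\mathcal M_{10},\ |A|\leq2,
\tag{8}
$$

$$
\mathbb E_\phi\|\nabla\mathcal L-\nabla f\|_2\leq 2g\,n^{3/2}L\,e^{-K/8}\qquad\text{for }\theta\in\mathcal M_{11}.
\tag{9}
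$$

The proof is in Appendix A. Physically, Eq. (7) lets the remaining qubits act as a bath that dephases each qubit after every layer. Rotations in different layers then stop adding coherently, and their cosines multiply.

### B. Training does not override the center

An optimizer could leave the region (7), or steer $\phi$ toward exceptional values. Our main theorem excludes both possibilities and determines what training can achieve.

**Theorem 2.** *For every $g$ and $\sigma$ there is a constant $C$ with the following property. Let $K$ be an integer, put $\delta=e^{-K/100}$, and assume*

$$
C\log(nL)\leq K\leq n,\qquad L\geq220K^2,\qquad 0<\eta\leq\frac1{4g},\qquad \delta\leq\nu\leq1 .
\tag{10}
$$

*Consider either of two settings.*

- ***(A) Gaussian qubits only.*** *All angles follow Eq. (3), and $\Gamma$ is $(K,d)$-spreading with $d\geq CK^2L$. The center lies outside an exceptional set containing at most a fraction $e^{-d/C}$ of all centers.*
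- ***(B) Idle qubits.*** *A set $I$ of qubits is absent from $O$ and has all its angles initialized independently and uniformly. The other qubits follow Eq. (3) with an arbitrary center. Whenever $1\leq|v|\leq K$, we have $|I\cap\Gamma v|\geq CK\log(en/K)$.*

*Then training can be coupled with the classical recursion so that, with probability at least $1-\delta$, the following hold at every step $t\leq1/\delta$.*

*(a) The two processes have identical parameters, and $\big|\langle Z_A\rangle-\prod_{j\in A}z_j\kappa_j\big|\leq\delta/2$ for all $|A|\leq2$.*

*(b) For every set $A$ of one or two Gaussian-initialized qubits,*

$$
z_A\langle Z_A\rangle\geq-\delta .
\tag{11}
$$

Thus every term violated by the center is still violated with probability at least $(1-\delta)/2$ when the trained state is measured. The proof is in Appendices B and C.

The mechanism is easiest to see for noiseless gradient flow on $f$. There, $\frac{d}{dt}\log|\sin x_{l,j}|$ does not depend on $l$, so all angles of a qubit grow or shrink together. To change the sign of $\kappa_j$, one angle must reach $\pi/2$. By that time the others are so large that the qubit sits on a barren plateau of its own.

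In setting (A), the bath consists of the qubits whose terms are all violated. Since their neighbors keep their signs, the gradient never appreciably pulls these qubits back toward the center. The errors in the initial bit string therefore sustain the dephasing that prevents their correction.

**Example 1 (Max-Cut).** *Let $\Gamma$ be a uniformly random graph. Take Max-Cut on any bounded-degree graph without isolated vertices, with edge set $E$. If $L$ and $n/L$ are both $\omega(\log^2n)$, setting (A) applies with*

$$
K\in\Theta\Big(\sqrt{\min\{L,n/L\}}\Big).
$$

*For all but a fraction $e^{-\Omega(n)}$ of the centers, with probability at least $1-\delta$, the expected cut stays below $0.76|E|$ for $e^{K/100}$ steps. At $L=\lfloor\sqrt n\rfloor$ this is $e^{\Omega(n^{1/4})}$ steps. On a bipartite instance, by comparison, some center cuts every edge.*

*The initial gradients are large. If all degrees of the problem graph are odd, then for every center and every $R_y$ angle,*

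$$
{\rm Var}\big[\partial\mathcal L/\partial\theta_{l,j}\big]\in\Omega(1/L).
\tag{12}
$$

**Example 2 (Exponential time).** *Let $\Gamma$ again be uniformly random, and let half of the qubits be idle. Setting (B) applies with $K\in\Theta(n)$ at every polynomial depth $L\geq n^2$. For every center, Eq. (11) then holds for $e^{\Omega(n)}$ steps with probability $1-e^{-\Omega(n)}$. Equation (12) remains valid for odd-degree Max-Cut on the other qubits. Under fully uniform initialization, the same circuit has ${\rm Var}[\mathcal L]\leq e^{-\Omega(n)}$.*

### C. Equal first moments, different outcomes

The trap arises because each qubit's variance is shared evenly among its layers. This suggests a *concentrated* initialization: on each non-idle qubit, take $x_{1,j}\sim\mathcal N(0,\sigma^2)$ and $x_{l,j}=0$ for $l>1$.

For both initializations, $\mathbb E[U^\dagger Z_AU]=z_Ae^{-\sigma^2|A|/2}Z_A$ if $A$ contains no idle qubit, and the average vanishes otherwise. The operator gap of Ref. [1] between them is therefore zero for every diagonal observable.

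**Theorem 3.** *In setting (B), with $C$ sufficiently large, take $O=\sum_{j\notin I}Z_j$, $\eta=1/4$ and $\nu=\delta$. There is $t_*\in O(\log n)$ such that, for every center, each of the following holds with probability $1-O(1/n)$.*

*(i) Under Eq. (3), every non-idle qubit with $z_j=-1$ has $\langle Z_j\rangle\leq-1+1/n$ at step $t_*$. Every non-idle qubit with $z_j=+1$ has $\langle Z_j\rangle\geq-\delta$ at all steps $t\leq1/\delta$.*

*(ii) Under the concentrated initialization, every non-idle qubit has $\langle Z_j\rangle\leq-1+1/n$ at step $t_*$.*

The proof is in Appendix D. In case (i), the $2^{n-|I|}$ bit strings give different outcomes, and only one of them solves the problem. In case (ii), they all solve it.

## IV. Discussion

For the circuits studied here, the difficulty of choosing a pocket proposed in Ref. [1] is a theorem. The initial gradients can be large, and the circuit can express an optimal solution. Even so, for superpolynomially many steps, training can remove at most about half of the violations present at the center. The classical simulation in Theorem 2 holds without any restriction imposed on the trained angles, since the optimizer itself stays where the first-moment formula is accurate.

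The first moment thus plays two roles. As a function of the $R_y$ angles, it determines the dynamics. Once it is averaged over the whole initialization, it can no longer predict the outcome, as Theorem 3 shows. The distribution of variance across layers is a separate design choice.

The restrictions of these results matter. The nearest-neighbor chain simulated in Ref. [1] is not sufficiently spreading, and we make no claim about it. Without idle qubits, the number of layers must be smaller than the degree of $\Gamma$. The coupling requires nonzero Gaussian noise, although its strength can be as small as $\delta$. The lower bound is specific to Eq. (5): an optimizer that tries $\pi$-shifts of single angles changes the center directly. Finally, the constants are too large to give predictions at small sizes.

It remains open whether concentrating the variance also helps without idle qubits, and how the confinement sets in as the degree of the entangling graph grows.

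## References

[1] A. Kulshrestha, R. Puig, D. García-Martín, L. Cincio, I. Safro, Z. Holmes, and M. Cerezo, *Exponentially many initializations to avoid barren plateaus*, arXiv:2606.18515.

[2] J. R. McClean *et al.*, *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. **9**, 4812 (2018).

[3] M. Larocca *et al.*, *Barren plateaus in variational quantum computing*, Nat. Rev. Phys. **7**, 174 (2025).

[4] M. Cerezo *et al.*, *Does provable absence of barren plateaus imply classical simulability?*, arXiv:2312.09121.

[5] E. Grant, L. Wossnig, M. Ostaszewski, and M. Benedetti, *An initialization strategy for addressing barren plateaus in parametrized quantum circuits*, Quantum **3**, 214 (2019).

[6] K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao, *Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits*, NeurIPS (2022).

[7] H. Mhiri *et al.*, *A unifying account of warm start guarantees for patches of quantum landscapes*, arXiv:2502.07889.

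[8] A. Huang *et al.*, *Spectral Born machines: classically trainable quantum generative models for discrete data*, arXiv:2607.06675.

[9] L. Bittel and M. Kliesch, *Training variational quantum algorithms is NP-hard*, Phys. Rev. Lett. **127**, 120502 (2021).

[10] D. E. Koh, T. Mundo, I. Sakos, and A. Varvitsiotis, *Training variational quantum algorithms is NP-hard, even locally*, arXiv:2610.05128.

[11] E. R. Anschuetz and B. T. Kiani, *Quantum variational algorithms are swamped with traps*, Nat. Commun. **13**, 7760 (2022).

[12] N. A. Nemkov, E. O. Kiktenko, and A. K. Fedorov, *Barren plateaus are swamped with traps*, arXiv:2405.05332.

[13] J. Napp, *Quantifying the barren plateau phenomenon for a model of unstructured variational ansätze*, arXiv:2203.06174.

[14] R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp, *Pitfalls when tackling the exponential concentration of parameterized quantum models*, arXiv:2507.22054.

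[15] A. Angrisani *et al.*, *Classically estimating observables of noiseless quantum circuits*, arXiv:2409.01706.

[16] S. Lerch *et al.*, *Efficient quantum-enhanced classical simulation for patches of quantum landscapes*, arXiv:2411.19896.

[17] A. W. Harrow and R. A. Low, *Random quantum circuits are approximate 2-designs*, Commun. Math. Phys. **291**, 257 (2009).

[18] E. Abbe and C. Sandon, *Poly-time universality and limitations of deep learning*, arXiv:2001.02992.

[19] O. Shamir, *Exponential convergence time of gradient descent for one-dimensional deep linear neural networks*, COLT (2019).

[20] K. Mitarai, M. Negoro, M. Kitagawa, and K. Fujii, *Quantum circuit learning*, Phys. Rev. A **98**, 032309 (2018).

## Appendix A: Proof of Theorem 1

Throughout the appendices we use the following Chernoff bound. If $S$ is a sum of independent $[0,1]$-valued variables with $\mathbb ES\geq\mu$, then $\Pr[S\leq(1-s)\mu]\leq e^{-s^2\mu/2}$ for $0<s<1$.

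**First moment.** For a Pauli string $P$, let $v(P)$ be the set of sites carrying $X$ or $Y$, and let $\zeta(P)$ be the set carrying $Z$. Write $\langle P\rangle_l$ for its expectation after $l$ layers. Shifting $\phi_{l,j}$ by $\pi$ multiplies $\langle P\rangle_l$ by $-1$ if $j\in v(P)$ and leaves it unchanged otherwise. Therefore

$$
\mathbb E_\phi\big[\langle P\rangle_l\langle P'\rangle_l\big]=0\quad\text{if }v(P)\neq v(P').
\tag{A1}
$$

This also holds for $l=0$, since the input is a basis state.

Conjugating $Z_A$ backward through layer $l$ gives $\big(\prod_{j\in A}\cos\theta_{l,j}\big)Z_A$ plus strings with nonempty $v$. Those strings have mean zero, by Eq. (A1) with $P'$ the identity. Iteration gives the stated first moment.

**A Markov chain for the variance.** Put $q_{l,j}=\sin^2\theta_{l,j}$, and conjugate a string backward through one layer.

1. The gate $V$ preserves $v$ and replaces $\zeta$ by $(\zeta\triangle\Gamma v)\setminus v$.
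2. The $R_z$ gates expand each site of $v$ into $X$ and $Y$. The resulting $2^{|v|}$ coefficients are orthogonal functions of $\phi_l$, each with mean square $2^{-|v|}$.
3. The $R_y$ gates fix $Y$ and the identity, and rotate $X$ and $Z$ into each other. For a given input string, the output strings have distinct sets $v$, so their cross terms vanish by Eq. (A1).

The second moment is therefore described by a Markov chain on pairs $(v,\zeta)$, run through the layers $l=L,\dots,1$. Each step first sets $\zeta\leftarrow(\zeta\triangle\Gamma v)\setminus v$. We call the members of this updated set *exposed*. Then, independently, each exposed site moves to $v$ with probability $q_{l,j}$, and each site already in $v$ moves to $\zeta$ with probability $q_{l,j}/2$.

Start the chain at $(\varnothing,A)$. Then $\mathbb E_\phi[\langle Z_A\rangle^2]$ is the probability that $v$ is empty at the end. The squared mean is the probability that $v$ is empty throughout. Hence

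$$
{\rm Var}_\phi\langle Z_A\rangle=\Pr[v\text{ becomes nonempty and is empty at the end}].
\tag{A2}
$$

**Returns are unlikely.** Call a step *heavy* if the sum of $q_{l,j}$ over its exposed sites is at least $4K$. Define two events.

- $E_1$: some heavy step ends with $|v|\leq K$. The Chernoff bound gives $\Pr[E_1]\leq Le^{-K}$.
- $E_2$: at some point $|v|>K$, and $v$ is empty within the next two steps. Each site stays in $v$ for two steps with probability at least $1/4$, independently. Thus $\Pr[E_2]\leq L(3/4)^K$.

Let $\theta\in\mathcal M_{10}$, and suppose that a return occurs outside $E_1\cup E_2$. Write $v_s$ for the set after $s$ steps. Let $a$ be the first index with $v_a\neq\varnothing$, and let $b>a$ be the first later index with $v_b=\varnothing$.

We have $v_a\subseteq A$, and all of $\Gamma v_a\setminus A$ is exposed in step $a+1$. By Eq. (7) this step is heavy, so $|v_{a+1}|>K$. Since $E_2$ fails, $b\geq a+4$ and $1\leq|v_{b-2}|,|v_{b-1}|\leq K$. Since $E_1$ fails, neither step $b-1$ nor step $b$ is heavy.

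However, every site of $\Gamma v_{b-1}$ outside $v_{b-2}\cup v_{b-1}$ is exposed in exactly one of those two steps. By Eq. (7), their exposed weights add up to at least $10K-2K=8K$. One of them is heavy, a contradiction. The variance is therefore at most $Le^{-K}+L(3/4)^K\leq2Le^{-K/4}$, which proves Eq. (8).

**Gradients.** There are at most $gn$ terms in $O$. On $\mathcal M_{10}$, the root mean square of $\mathcal L-f$ is thus at most $gn\sqrt{2L}\,e^{-K/8}$.

By the parameter-shift rule [20], each derivative of $\mathcal L-f$ is half the difference of its values at two points where one angle is shifted by $\pm\pi/2$. Shifting a $\phi$ angle preserves uniformity. Shifting a $\theta$ angle changes each sum in Eq. (7) by at most one, and so maps $\mathcal M_{11}$ into $\mathcal M_{10}$. Summing the squared bounds over the $2nL$ derivatives gives Eq. (9). $\square$

## Appendix B: A product of cosines keeps its sign

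We now analyze one qubit of the classical recursion, allowing the rest of the system to act on it adaptively. For $x\in\mathbb R^L$, write

$$
\kappa=\prod_l\cos x_l,\qquad q_l=\sin^2x_l,\qquad Q=\sum_lq_l,\qquad w_l=q_l/Q .
$$

**Lemma 1.** *Fix $\sigma>0$. Let $K\geq C\log L$ be an integer, with $C=C(\sigma)$ sufficiently large. Let $L\geq220K^2$, $0\leq\nu\leq1$ and $T\leq e^{K/100}$. Start with independent $\mathcal N(0,\sigma^2/L)$ coordinates, and update*

$$
x\leftarrow x-b_t\nabla\kappa(x)+\nu\xi_t .
$$

*Here $|b_t|\leq1/4$, and $\xi_t$ is a standard Gaussian vector independent of the past, including $b_t$. With probability at least $1-e^{-K/2}$, the following hold for all $t\leq T$:*

*(i) $\kappa\geq-e^{-K}$;*

*(ii) $\max_lw_l\leq220K/L$;*

*(iii) $Q\geq\sigma^2/11$, provided that $b_s\geq-e^{-K}$ for all $s<t$.*

*Proof.* Split each update into a drift step and a Brownian motion run for time $\nu^2$. Let $F\geq0$ be smooth away from $\pi\mathbb Z^L$, a set that Brownian motion almost surely avoids. Suppose that, up to a stopping time, the Laplacian obeys $\Delta F\leq2a_1$ and each drift step raises $F$ by at most $a_2$, with $a_1,a_2\geq0$. Itô's formula and the maximal inequality for nonnegative supermartingales give

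$$
\Pr[F\text{ reaches }h\text{ by the stopping time, within }T\text{ updates}]\leq\frac{\mathbb EF_{\rm start}+T(a_1+a_2)}{h}.
\tag{B1}
$$

Except with probability $2Le^{-L/(8\sigma^2)}+e^{-L/16}$, the initial point has $\|x\|_\infty<1/2$ and $\|x\|_2^2\geq\sigma^2/2$. In that case $Q\geq\sigma^2/4$. We restrict all probabilities and expectations below to this event. Let $\tau$ be the first moment at which $\|x\|_\infty\geq1/2$.

**Step 1: the drift does not concentrate the weights.** Before $\tau$, a drift step applies the map $x\mapsto x+a\tan x$ to every coordinate, with $a=b_t\kappa\in[-1/4,1/4]$. This map is odd and increasing on $[-1/2,1/2]$, and its image lies in $[-0.64,0.64]$. It multiplies $\sin x$ by

$$
r(s)=\cos(as)+\frac{\sin(as)}s,\qquad s=|\tan x| .
$$

For $y=|a|s$ we have $|y\cos y-\sin y|\leq y^3/3$. It follows that

$$
r'(s)\leq-|a|\big(\sin y-|a|y/3\big)\leq0 .
$$

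Also $r\geq0.74$, so $\log Q$ drops by less than one.

The step thus preserves the order of the $q_l$ and gives larger entries smaller multipliers. For each $m$, the share of $Q$ held by the $m$ largest entries cannot increase. By Karamata's inequality, neither can

$$
\Psi=\sum_lw_l^K .
$$

The same argument applies to the map $x_l^2\mapsto\sin^2x_l$ at the initial point. The direction $\omega=x/\|x\|_2$ of a Gaussian vector is uniform on the sphere, so

$$
\mathbb E\Psi_{\rm start}\leq L\,\mathbb E\omega_1^{2K}\leq L(2K/L)^K .
\tag{B2}
$$

**Step 2: the noise rarely concentrates the weights.** Put $P_m=\sum_lq_l^m$. Differentiation gives

$$
\Delta P_K=2K(2K-1)P_{K-1}-4K^2P_K,\qquad \Delta Q=2L-4Q,
$$

together with $|\nabla Q|^2\leq4Q$ and $\nabla P_K\cdot\nabla Q\geq0$. Since $4(K+1)\leq L$, we obtain

$$
\Delta Q^{-K}\leq KQ^{-K-1}(4Q-L),\qquad \Delta\log(L/Q)\leq4-L/Q .
\tag{B3}
$$

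The cross term in the Laplacian of $\Psi=P_KQ^{-K}$ is nonpositive. With $\beta=4K/L$, this yields

$$
\Delta\Psi\leq\frac KQ\sum_lw_l^{K-1}(4K-Lw_l)\leq\frac{KL^2\beta^K}{Q}.
$$

The last inequality holds because a summand is positive only if $w_l<\beta$.

Set $\epsilon=KL\beta^K$ and $F=\Psi+\epsilon\log(L/Q)$. Then $F\geq\Psi$ and $\Delta F\leq4\epsilon$. By Step 1, a drift step before $\tau$ raises $F$ by at most $\epsilon$. Apply Eqs. (B1) and (B2) with $h=(e\beta)^K$. Except with probability

$$
KL\big(1+\log(4L/\sigma^2)+3T\big)e^{-K},
$$

we have $\max_lw_l\leq e\beta\leq11K/L$ up to and including $\tau$. Since $\kappa>0$ before $\tau$, claims (i) and (ii) hold until then.

**Step 3: a qubit that reaches the plateau stays there.** Put $M=L/(220K)\geq K$. At time $\tau$, some $q_l$ exceeds $1/5$, so Step 2 gives $Q\geq4M$. Define

$$
W=\prod_l(1-q_l/2).
$$

Then $|\kappa|\leq W$ and $e^{-Q}\leq W\leq e^{-Q/2}$. In particular, $W\leq e^{-2M}$ at time $\tau$. Its Laplacian satisfies

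$$
\Delta W=-W\sum_l\frac{1-2q_l}{1-q_l/2}\leq(3Q-L)W\leq2Le^{-L/6}\leq2Le^{-2M}.
$$

Everywhere, $|\partial_l\kappa|\leq2W$ and $|\partial_l\log W|\leq1$. A drift step therefore multiplies $W$ by at most $e^{LW/2}$. While $W\leq e^{-M}$, it adds at most $Le^{-2M}$.

Apply Eq. (B1) from time $\tau$, stopping when $W$ reaches $e^{-M}$. This happens with probability at most $(1+2TL)e^{-M}$. Otherwise $|\kappa|\leq e^{-K}$ and $Q\geq M$ from $\tau$ onward. This gives (i), and it gives (ii) because $w_l\leq1/Q$. It also gives (iii) after $\tau$, since $M\geq K\geq\sigma^2/11$.

**Step 4: claim (iii) before $\tau$.** Take $F=Q^{-K}$ and $h=(11/\sigma^2)^K$. Stop at $\tau$, when $F$ reaches $h$, or before the first update with $b_t<-e^{-K}$, whichever comes first.

Initially $F\leq(4/\sigma^2)^K\leq e^{-K}h$. Equation (B3) gives $\Delta F\leq4K(4/L)^K\leq4Ke^{-K}h$. In a drift step, $r\geq1$ if $a\geq0$, and $r\geq1-2e^{-K}$ otherwise. The step thus raises $F$ by at most $5Ke^{-K}h$. By Eq. (B1), $F$ reaches $h$ with probability at most $(1+7KT)e^{-K}$.

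For large $C$, the failure probabilities above sum to at most $e^{-K/2}$. $\square$

## Appendix C: Proof of Theorem 2

Let $T=\lfloor1/\delta\rfloor$. We first study the classical recursion, in which $\phi_t$ is uniform modulo $2\pi$ and independent of $\theta_t$.

**Signs.** The displacements of each Gaussian-initialized qubit $j$ follow the process in Lemma 1, with

$$
b_t=\eta\sum_{A\ni j}J_Az_A\prod_{i\in A\setminus\{j\}}\kappa_i,\qquad |b_t|\leq\eta g\leq\tfrac14 .
\tag{C1}
$$

The conclusions of the lemma hold for all these qubits except with probability $ne^{-K/2}$. We next show that, in both settings,

$$
\Pr[\theta_t\notin\mathcal M_{11}]\leq ne^{-K/2}+e^{-K}\qquad\text{for each }t\leq T .
\tag{C2}
$$

**The bath in setting (B).** The function $f$ does not depend on the idle angles, so they remain independent and uniform. For an idle qubit, the minimum in Eq. (7) is at least the product of its two arguments, and so has mean at least $1/4$.

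With $m=|I\cap\Gamma v|$, the sum in Eq. (7) is therefore at least $m/8\geq11K$, except with probability $e^{-m/32}$. There are at most $L(en/K)^K$ pairs $(l,v)$. A union bound gives failure probability at most $e^{-K}$. This argument does not use Lemma 1 or the initial law of the other $R_y$ angles.

**Typical centers in setting (A).** Let $B$ be the set of qubits all of whose terms are violated, including qubits in no term. Put $\alpha=2^{-g-1}/(g^2+1)$. Call a center typical if

$$
|B\cap\Gamma v|\geq\alpha d\qquad\text{whenever }1\leq|v|\leq K .
$$

For a uniformly random center, $z$ is uniform. The signs $z_A$ of the terms containing a given qubit are independent, so that qubit belongs to $B$ with probability at least $2^{-g}$.

Any $d$ qubits include at least $d/(g^2+1)$ whose closed neighborhoods in the problem graph are disjoint. Their memberships in $B$ are independent. The Chernoff bound and a union bound show that the fraction of atypical centers is at most $n^Ke^{-\alpha d/4}\leq e^{-d/C}$.

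**The bath in setting (A).** Fix a typical center. For $j\in B$, every $J_Az_A$ in Eq. (C1) is positive. Part (i) of Lemma 1, applied to the neighbors of $j$, therefore gives $b_t\geq-e^{-K}$ throughout. Except with probability $ne^{-K/2}$, parts (ii) and (iii) then give, at time $t$,

$$
Q_j\geq\sigma^2/11,\qquad \max_lw_{l,j}\leq\gamma:=220K/L\leq\tfrac12\qquad\text{for all }j\in B .
\tag{C3}
$$

It remains to show that this weight is present in every pair of consecutive layers. The initial law and the classical recursion are invariant under permuting the $L$ displacements of any one qubit. Condition on the multiset of displacements of each qubit at time $t$. Their assignments to layers are then independent uniform permutations. The event (C3) depends only on these multisets.

Assume (C3), and fix $l$ and $v$. For $j\in B\cap\Gamma v$, the variables

$$
X_j=\gamma^{-1}\min\{w_{l,j},w_{l-1,j}\}\in[0,1]
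$$

are conditionally independent. Their means satisfy

$$
\mathbb EX_j\geq\frac{\mathbb E[w_{l,j}w_{l-1,j}]}{\gamma^2}=\frac{1-\sum_mw_{m,j}^2}{L(L-1)\gamma^2}\geq\frac1{2(220K)^2}.
$$

Put $\mu=\alpha d/[2(220K)^2]$. Except with probability $e^{-\mu/8}$, we have $\sum_jX_j\geq\mu/2$. The sum in Eq. (7) is then at least

$$
\frac{\sigma^2}{11}\cdot\frac{\gamma\mu}2=\frac{\sigma^2\alpha\,d}{9680\,KL}\geq11K,
$$

because $d\geq CK^2L$. The same assumption gives $\mu\geq\alpha CK^2/440$. Since $\log(nL)\leq K/C$, the union bound over $(l,v)$ costs at most $Ln^Ke^{-\mu/8}\leq e^{-K}$. This proves Eq. (C2).

**Coupling to the circuit.** Start both processes at the same point. As long as they agree, couple their next steps maximally. These steps are Gaussians with the same covariance, so their total variation distance is at most $\min\{1,(\eta/\nu)\|\nabla\mathcal L-\nabla f\|_2\}$.

The probability of a first disagreement at any given step is bounded by the expectation of this quantity along the classical process. By Eqs. (9) and (C2), the probability of any disagreement is at most

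$$
T\Big(ne^{-K/2}+e^{-K}+\frac{2\eta g}{\nu}\,n^{3/2}L\,e^{-K/8}\Big).
\tag{C4}
$$

Next apply Chebyshev's inequality to Eq. (8), again along the classical process. The probability that the estimate in (a) fails for some $A$ and $t$ is at most

$$
(T+1)\Big(ne^{-K/2}+e^{-K}+\frac{8n^2L\,e^{-K/4}}{\delta^2}\Big).
\tag{C5}
$$

Both (C4) and (C5) are at most ${\rm poly}(nL)\,e^{-K/10}$. For large $C$, their sum together with $ne^{-K/2}$ is at most $\delta$. Outside these events, (a) holds. Lemma 1(i) also gives $\prod_{j\in A}\kappa_j\geq-e^{-K}$ for Gaussian-initialized qubits, which with (a) proves (b). $\square$

## Appendix D: Proof of Theorem 3

In setting (B), the proof of Theorem 2(a) does not use the initial law of the non-idle $R_y$ angles, apart from their independence of the other angles. It therefore covers both initializations, and it suffices to analyze the classical recursion. Except with probability $nt_*e^{-L/2}$, the noise on each qubit has Euclidean norm at most $2\delta\sqrt L$ in each of the first $t_*$ steps.

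**(i)** The claim for $z_j=+1$ is Eq. (11). For $z_j=-1$, the drift is $x_l\mapsto x_l-(\kappa/4)\tan x_l$.

Consider the region $\|x\|_\infty\leq1/2$, $\|x\|_2\leq2\sigma$. It contains the initial point except with probability $e^{-\Omega(L)}$. In this region $\kappa\geq e^{-4\sigma^2}$, so the drift contracts both norms by a factor of at most $1-e^{-4\sigma^2}/4$. For large $C$, the noise is too small to leave the region. Hence $\|x\|_2\leq2\sigma e^{-\Omega(t)}+O(\delta\sqrt L)$. Since $\kappa\geq1-\|x\|_2^2/2$, the claim follows after $O(\log n)$ steps.

**(ii)** First omit the noise. The displacements with $l>1$ remain zero. We have $z_j\kappa_j=\cos y$, where $y=x_1$ if $z_j=1$ and $y=x_1+\pi$ otherwise. The update is $y\mapsto y+\frac14\sin y$.

With probability $1-O(1/n)$, every initial $y$ is at distance at least $n^{-2}$ from $2\pi\mathbb Z$. By symmetry we may take $y\in(0,\pi)$, an interval preserved by the update. Along one step the sine is at most $\frac54\sin y$, so $\log\tan(y/2)$ increases by at least $1/5$. After $t_*\in O(\log n)$ steps, $\cos y\leq-1+1/(4n)$.

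To restore the noise, note that for every $x$,

$$
\|\nabla\kappa\|_2^2\leq Qe^{1-Q}\leq1,\qquad \|\nabla^2\kappa\|\leq1+Qe^{1-Q/2}\leq3 .
$$

The update is therefore $2$-Lipschitz, and the noise changes $\kappa_j$ at step $t_*$ by at most $2^{t_*+1}\delta\sqrt L$. This is below $1/(4n)$ for large $C$. Theorem 2(a) completes the proof. $\square$

## Appendix E: Examples

**Random graphs.** Fix a set $I$ of $\lfloor n/2\rfloor$ qubits. For a fixed nonempty $v$, each qubit outside $v$ lies in $\Gamma v$ independently with probability $1/2$. If $|v|\leq n/100$, the Chernoff bound gives $|I\cap\Gamma v|\geq n/8$ except with probability $e^{-\Omega(n)}$.

There are at most $(e/a)^{an}$ sets of size at most $an$. For a small constant $a>0$, the estimate therefore holds for all of them simultaneously, with probability $1-e^{-\Omega(n)}$. This gives setting (A) with $d=n/8$. It also gives setting (B) when $K$ is a sufficiently small multiple of $n$.

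**The cut.** Let ${\rm cut}(z)$ be the number of edges cut by the center. By Eq. (11), the expected cut during training is at most

$$
{\rm cut}(z)+\frac{1+\delta}2\big(|E|-{\rm cut}(z)\big).
$$

For uniform $z$, the mean of ${\rm cut}(z)$ is $|E|/2$, and changing one spin changes it by at most $g$. Since $|E|\geq n/2$, McDiarmid's inequality gives ${\rm cut}(z)\leq0.51|E|$ for all but a fraction $e^{-\Omega(n)}$ of the centers. The displayed quantity is then below $0.76|E|$.

**Initial gradients.** Each derivative $\partial\mathcal L/\partial\theta_{l,j}$ has mean zero, because $f=\mathbb E_\phi\mathcal L$ is even in $x_{l,j}$. We also have $\mathbb E\kappa_i=e^{-\sigma^2/2}$ and $\mathbb E\cos^2x_{l,j}\geq e^{-\sigma^2/L}$. Jensen's inequality and independence give

$$
{\rm Var}\Big[\frac{\partial\mathcal L}{\partial\theta_{l,j}}\Big]\geq\mathbb E\Big[\Big(\frac{\partial f}{\partial\theta_{l,j}}\Big)^2\Big]\geq e^{-2\sigma^2}\Big(\sum_{i:\{i,j\}\in E}z_i\Big)^2\,\frac{1-e^{-2\sigma^2/L}}2 .
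$$

At a vertex of odd degree, the squared sum is at least one. This proves Eq. (12).

**Uniform initialization.** If all angles are uniform, then $\mathbb E[f^2]\leq(gn)^22^{-L}$. The argument for setting (B) gives $\Pr[\theta\notin\mathcal M_{11}]\leq e^{-K}$. By Theorem 1,

$$
\mathbb E[\mathcal L^2]\leq(gn)^2\big(2^{-L}+2Le^{-K/4}+e^{-K}\big),
$$

which is $e^{-\Omega(n)}$ for the parameters of Example 2.
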